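# THE PRICE OF A ONCE FOR ALL ALLOCATION OF DISCOUNTED BANDITS TO PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

We ask what fraction of the optimal discounted reward can be guaranteed when bandits are divided among $M$ parallel machines at time zero and never moved. Nothing is assumed about the discount rate or about recurrence. For identical machines the fraction always exceeds $1-1/e$, and for all sufficiently large $M$ it is exactly
$$\min_{\lambda>0}\frac{M(1-e^{-\lambda/M})}{E\min\{\mathrm{Poisson}(\lambda),M\}}.$$
If one machine is faster than all the others, however slightly, the fraction falls to exactly that machine's share of the total speed. For deteriorating bandits and the least favourable speeds it is asymptotic to $\log\log M/\log M$.

*AMS subject classifications.* Primary 90B36; secondary 90C40, 60E15.

*Key words and phrases.* Gittins index, load balancing, multi-armed bandit problem, order statistics, parallel machines, performance guarantee.

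**1. Introduction.** The index theorem of Gittins and Jones (1974) solves the discounted multi-armed bandit problem on one machine. On several machines index policies need not be optimal, although Pandelis and Teneketzis (1999) give sufficient conditions. For finite irreducible bandits and discount rate $\alpha$, Glazebrook and Garbe (1999) bounded the loss of the index policy by $O(1)$. Glazebrook and Wilkinson (2000) then showed that a suitable *once for all* allocation of bandits to machines, followed by an index policy on each machine, loses only $O(\alpha)$. Dunn and Glazebrook (2004) studied such allocations for machines of differing speeds, again as discounting vanishes.

The constant in the $O(\alpha)$ bound involves second moments of return times. The bound therefore says little when a bandit can remain good or bad for a time comparable with $1/\alpha$, which is just when one would want to move bandits between machines. This raises the question of how much the restriction to a once for all allocation can cost in general.

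The question does not appear to have been studied for bandits. Farias and Madan (2011) and Guha and Munagala (2013) give constant factor guarantees for policies which never return to an abandoned bandit, a different restriction. The value of migration has been analyzed for deadline scheduling by Megow and Zondervan (2026), among others, and that of flexible assignment for stochastic load balancing by Alemán Espinosa et al. (2026). The closest results concern hiring. Improving on Purohit, Gollapudi and Raghavan (2019), Epstein and Ma (2022) divide candidates with two-point values into fixed lists, one for each position. They obtain $1-1/e$ of a linear programming bound, which is tight for that bound. Vondrák (2008) shows that a uniformly random division among $M$ identical submodular valuations earns $1-(1-1/M)^M$ of the value of the best division.

In Section 2 we show that, for identical machines, our question is equivalent to an extremal problem about order statistics. It follows that the factor $1-(1-1/M)^M$ holds against all policies, and not only against the best division. Section 3 contains the main result, which improves this factor to the exact constant for every sufficiently large $M$. The allocation which attains the constant balances the load between the machines, but only partially. In Section 4 we find that the guarantee collapses under an arbitrarily small perturbation of the speeds. In Section 5 we determine how much of it is restored when the bandits are deteriorating.

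**2. The model and a reduction to order statistics.** There are $M\ge2$ identical machines and $B$ bandits. Bandit $b$ is a finite Markov chain $X_b(0),X_b(1),\dots$ with given initial state and reward function $r\ge0$. The chains are independent. At each epoch $t=0,1,\dots$ a nonanticipative policy $\pi$ places distinct bandits on some or all of the machines. These bandits are *advanced*, meaning that each pays its current reward and makes a transition. The others are frozen.

Let $t_{b,0}<t_{b,1}<\cdots$ be the epochs at which $b$ is advanced, with $t_{b,n}=\infty$ if there is no such epoch. With $\beta=e^{-\alpha}\in(0,1)$, the normalized reward is
$$R^\pi=(1-\beta)\sum_b\sum_{n\ge0}E\big[\beta^{t_{b,n}}r\{X_b(n)\}\big],\qquad R^{OPT}=\sup_\pi R^\pi .$$
An *allocation* is a map $\sigma$ from bandits to machines. Write $R^\sigma$ for the largest reward available when each $b$ may use only machine $\sigma(b)$. We seek
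$$c_M=\inf\frac{\max_\sigma R^\sigma}{R^{OPT}},\tag{1}$$
where the infimum is over all $\beta$ and all finite collections of bandits with $R^{OPT}>0$.

The Gittins index of state $i$ is
$$G(i)=\sup_{\tau\ge1}\frac{E_i\sum_{n<\tau}\beta^nr\{X(n)\}}{E_i\sum_{n<\tau}\beta^n},$$
the supremum being over stopping times. For a *level* $g\ge0$ define
$$T_b(g)=\inf\{n\ge0:G(X_b(n))\le g\},\qquad p_b(g)=1-E\beta^{T_b(g)},$$
$$W^\pi(g)=(1-\beta)\sum_bE\sum_{n<T_b(g)}\beta^{t_{b,n}}.$$
We regard the first $T_b(g)$ advances of $b$ as its units of work at level $g$. Then $W^\pi(g)$ is the discounted amount of such work done by $\pi$. Each $p_b$ is a nonincreasing right-continuous step function which vanishes for large $g$. Hence there are independent, finitely valued random variables $Y_b\ge0$ with $P(Y_b>g)=p_b(g)$.

The following facts are classical. Part (i) is the prevailing charge bound of Weber (1992), and part (ii) is the formula of Whittle (1980).

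LEMMA 1. (i) *For every policy, $R^\pi\le\int_0^\infty W^\pi(g)\,dg$.*

(ii) *The optimal reward of one machine serving a set $J$ of bandits is*
$$\int_0^\infty\Big[1-\prod_{b\in J}\{1-p_b(g)\}\Big]dg=E\max_{b\in J}Y_b .$$

PROOF. We recall the argument for (i), since it is needed again in Section 4. Fix $b$ and put $\underline G(n)=\min_{j\le n}G(X_b(j))$. Let $\mathcal F_n$ be generated by $X_b(0),\dots,X_b(n)$ and all randomness external to $b$. The sequence $D_n=\beta^{t_{b,n}-n}\in[0,1]$ is adapted and nonincreasing. Thus $D_n=\int_0^11\{n<\tau_x\}dx$ for the stopping times $\tau_x=\inf\{n:D_n\le x\}$.

Let $\nu<\nu'\le\infty$ be consecutive times at which $\underline G$ takes a new value, counting time $0$. The definition of $G(X_b(\nu))$, applied to each $\min(\tau_x,\nu')$, gives
$$E\sum_{\nu\le n<\nu'}D_n\beta^n[r\{X_b(n)\}-\underline G(n)]\le0.$$
Sum over these intervals and over $b$, and use $\underline G(n)=\int_0^\infty1\{n<T_b(g)\}dg$. □

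For $p\in[0,1]^B$ write $|p|=\sum_bp_b$, and let $N_p$ be a sum of independent Bernoulli variables with means $p_b$. Put
$$U(p)=E\min(N_p,M),\qquad A_\sigma(p)=\sum_{m=1}^M\Big\{1-\prod_{\sigma(b)=m}(1-p_b)\Big\}.$$
With empty maxima equal to zero, Lemma 1(ii) gives
$$R^\sigma=\int_0^\infty A_\sigma\{p(g)\}\,dg=\sum_{m=1}^ME\max_{\sigma(b)=m}Y_b.\tag{2}$$

Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the ordered $Y_b$, followed by zeros. Sums of such order statistics are known to give the value of problems in which one server must complete several chains; see Scully and Terenin (2025). Here they provide an upper bound.

LEMMA 2. *For every $\pi$ and $g$ we have $W^\pi(g)\le U\{p(g)\}$. Consequently*
$$R^{OPT}\le\int_0^\infty U\{p(g)\}\,dg=E\sum_{m=1}^MY_{(m)}.\tag{3}$$

PROOF. For $T\in\{0,1,\dots,\infty\}^B$ put $\Psi(T)=U(1-\beta^{T_1},\dots,1-\beta^{T_B})$. We claim that if $|J|\le M$ and $T_b\ge1$ for all $b\in J$, then
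$$\Psi(T)\ge(1-\beta)|J|+\beta\Psi(T-1_J).\tag{4}$$

Give bandit $b$ a stock of $T_b$ units, and mark each unit independently with probability $1-\beta$. Then $\Psi(T)$ is the expected minimum of $M$ and the number of bandits with a mark. Set aside one unit of each $b\in J$, and condition on the set $K$ of bandits with a mark on some other unit. The units set aside add $j$ further bandits, where $j$ is binomial with parameters $|J\setminus K|$ and $1-\beta$. The concave function $\min(|K|+j,M)$ lies above its chord on $0\le j\le|J\setminus K|$. Its conditional mean is therefore at least
$$\beta\min(|K|,M)+(1-\beta)\min(|K\cup J|,M),$$
which proves (4).

Iterate (4) along a sample path of $\pi$, with $T$ the remaining work at level $g$. Taking expectations gives $W^\pi(g)\le E\Psi\{T(g)\}$. This equals $U\{p(g)\}$, because $U$ is affine in each coordinate and the $T_b(g)$ are independent. Now use Lemma 1(i). □

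THEOREM 1 (Reduction to order statistics). *We have*
$$c_M=\inf\frac{\max_\sigma\sum_mE\max_{\sigma(b)=m}Z_b}{E\sum_{m=1}^MZ_{(m)}},\tag{5}$$
*where the infimum is over finite families of independent, finitely valued $Z_b\ge0$, not all zero. The value of $c_M$ is unchanged if the bandits are required to be irreducible.*

PROOF. By (2) and (3), $c_M$ is at least the right-hand side. Conversely, given the $Z_b$, we construct *revealing bandits*. At its first advance, bandit $b$ pays the largest value which any of the variables can take. It then enters an absorbing state with reward $Z_b$. The first payments are negligible as $\beta\to1$. An unrestricted policy can advance every bandit once and then keep the best $M$. Hence
$$\limsup_{\beta\to1}R^\sigma\le\sum_mE\max_{\sigma(b)=m}Z_b,\qquad\liminf_{\beta\to1}R^{OPT}\ge\sum_{m=1}^MEZ_{(m)},\tag{6}$$
and (5) follows.

To make these bandits irreducible, let each absorbing state return to the initial state with probability $\varepsilon$. For fixed $\beta$, both $R^\sigma$ and $R^{OPT}$ are continuous at $\varepsilon=0$. □

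Let $\Pi_\lambda$ be Poisson with mean $\lambda$, and put
$$h=1-\frac1M,\quad u(\lambda)=M(1-e^{-\lambda/M}),\quad f(\lambda)=E\min(\Pi_\lambda,M),\quad\rho_M=\inf_{\lambda>0}\frac{u(\lambda)}{f(\lambda)}.$$

COROLLARY 1. *For every $M\ge2$, $\;1-h^M\le c_M\le\rho_M$.*

PROOF. Allocate the bandits independently and uniformly. Since $1-h^n$ is increasing and concave in $n$,
$$EA_\sigma(p)=ME(1-h^{N_p})\ge(1-h^M)U(p).$$
The lower bound now follows from (2) and (3).

For the upper bound, let $M$ divide $B$ and let each $Z_b$ be Bernoulli with mean $\lambda/B$. By concavity an equal division is best in (5). The resulting ratio tends to $u(\lambda)/f(\lambda)$ as $B\to\infty$. □

**3. Partial load balancing and the exact constant.** We now show that the Poisson example of Corollary 1 is the worst case when $M$ is large.

THEOREM 2. *There is an absolute constant $M_0$ such that $c_M=\rho_M$ for all $M\ge M_0$. Moreover,*
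$$\rho_M=1-e^{-1}+\kappa M^{-1/2}+o(M^{-1/2}),\qquad\kappa=(1-e^{-1})\varphi(z^*)\approx0.247,\tag{7}$$
*where $\varphi$ is the density of a standard normal variable $\zeta$ and $P(\zeta>z^*)=1/(e-1)$.*

The difficulty is that one allocation must serve every level $g$. Our only information is that the vectors $p(g)$ are totally ordered coordinatewise. Throughout this section $M$ is large, $\rho=\rho_M$ and $F=u-\rho f\ge0$. All estimates are uniform in the bandits and in their number. We first need two lemmas about the Poisson distribution.

LEMMA 3. (i) *The infimum defining $\rho$ is attained at a point $\lambda^*$ with $|\lambda^*-M|\le10\sqrt M$, and (7) holds.*

(ii) *For an absolute constant $c>0$,*
$$F(\lambda^*-t)\ge cM^{-1/2}\min(t,t^2),\qquad0\le t\le2M^{3/4}.$$

(iii) *For every integer $k\ge0$,*
$$F_k\equiv ME(1-h^{\Pi_{\lambda^*}+k})-\rho E\min(\Pi_{\lambda^*}+k,M)\ge0.$$

PROOF. (i) The function $(1-e^{-x})/x$ is convex, with slope $2/e-1<-1/5$ at $x=1$. The function $1-e^{-x}$ is increasing and concave, and gains more than $1/5$ on $[1,2]$. Hence
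$$u(\lambda)\ge\Big\{1-e^{-1}+\tfrac15\min(|\lambda/M-1|,1)\Big\}\min(\lambda,M).\tag{8}$$
Since $f(M)\ge M-\sqrt M/2$, we also have
$$\rho\le1-e^{-1}+M^{-1/2}.\tag{9}$$
As $f(\lambda)\le\min(\lambda,M)$, (8) and (9) confine the minimization to $\lambda=M+z\sqrt M$ with $|z|\le10$. The central limit theorem gives, uniformly in that range,
$$\frac{u(\lambda)}{f(\lambda)}=1-e^{-1}+M^{-1/2}\big\{e^{-1}z+(1-e^{-1})E(\zeta-z)^++o(1)\big\}.$$
The convex function of $z$ appearing here is least at $z^*\approx-0.207$, where it equals $\kappa$.

(ii) We have $F(\lambda^*)=F'(\lambda^*)=0$, and
$$F'(\lambda)=e^{-\lambda/M}-\rho P(\Pi_\lambda\le M-1),\qquad F''(\lambda)=\rho P(\Pi_\lambda=M-1)-\frac{e^{-\lambda/M}}M.$$
By Stirling's formula there is an absolute $c>0$ with $F''\ge2cM^{-1/2}$ on $|\lambda-M|\le11\sqrt M$. This proves the claim for $t\le\sqrt M$, and shows that $-F'(\lambda^*-\sqrt M)\ge2c$. Since $F''\ge-1/M$ everywhere, $-F'(\lambda^*-t)\ge c$ for $\sqrt M\le t\le2M^{3/4}$. Thus $F(\lambda^*-t)\ge ct$ in that range.

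(iii) Write $P_j=P(\Pi_{\lambda^*}\le j)$. The conditions $F'(\lambda^*)=0$ and $F''(\lambda^*)\ge0$ give
$$e^{-\lambda^*/M}=\rho P_{M-1},\qquad P_{M-2}\le hP_{M-1}.$$
The Poisson distribution function is log-concave in $j$, so $P_{M-1-k}\le h^kP_{M-1}$ for all $k\ge0$. Therefore
$$F_{k+1}-F_k=e^{-\lambda^*/M}h^k-\rho P_{M-1-k}\ge0.$$
Finally, $F_0=F(\lambda^*)=0$. □

The next lemma uses a standard interpolation. We write $\langle p,w\rangle=\sum_bp_bw_b$.

LEMMA 4. *Let $0\le w\le p$ with $w\neq0$, and let $N'=\Pi_{|w|}+N_{p-w}$, the summands being independent. Then*
$$Eh^{N_p}\le Eh^{N'},\qquad U(p)\le E\min(N',M)+2|w|^{-1/2}\langle p,w\rangle.$$

PROOF. The first inequality follows from $1-p_b/M\le\{1-(p_b-w_b)/M\}e^{-w_b/M}$.

For the second, let $N^x=\Pi_{x|w|}+N_{p-xw}$ for $0\le x\le1$, and let $N^x_{-b}$ omit the $b$th Bernoulli summand. Then
$$\begin{aligned}\frac d{dx}E\min(N^x,M)&=\sum_bw_b\{P(N^x\le M-1)-P(N^x_{-b}\le M-1)\}\\&=-\sum_bw_b(p_b-xw_b)P(N^x_{-b}=M-1).\end{aligned}$$
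No atom of $\Pi_\lambda$ exceeds $\lambda^{-1/2}$; see Barbour, Holst and Janson (1992). The derivative is thus at least $-(x|w|)^{-1/2}\langle p,w\rangle$. Integrate over $[0,1]$. □

We now construct the allocation. Add bandits with zero rewards until $2M$ divides $B$. The finitely many vectors $p(g)$, together with $(0,\dots,0)$ and $(1,\dots,1)$, form a chain. Join consecutive members by segments, and let $v$ be the point of the resulting path with $|v|=\lambda^*$. Then
$$\text{for every }g,\quad\text{either }p(g)\le v\ \text{ or }\ p(g)\ge v.\tag{10}$$
Number the bandits so that $v_1\ge\dots\ge v_B$, and put $\gamma=M^{-1/3}$. Draw a random allocation $\tilde\sigma$ in three steps.

(a) By a fair coin toss, let $H$ be the set of odd-numbered or the set of even-numbered bandits.

(b) Cut $H$, in order, into batches of size $M$. Assign the batches to the machines by independent uniformly random bijections. Let $L_m$ be the sum of $v_b$ over the members of $H$ on machine $m$, and let $\bar L=\sum_{b\in H}v_b/M$.

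(c) Assign the remaining bandits independently, choosing machine $m$ with probability
$$\theta_m=\frac{1-\gamma(L_m-\bar L)}M.$$

Sorted batches are a familiar rounding device; compare Shmoys and Tardos (1993). The ranges of $v$ over the batches sum to at most $1$, so $|L_m-\bar L|\le1$. Hence the $\theta_m$ form a probability distribution, with $\theta_m\ge(1-\gamma)/M$. The sorting also ensures that $\sum_{b\notin H}v_b$ is within $1/2$ of $\lambda^*/2$.

LEMMA 5. *For all sufficiently large $M$, if $p\in[0,1]^B$ satisfies $p\le v$ or $p\ge v$, then*
$$EA_{\tilde\sigma}(p)\ge\rho U(p).$$

PROOF. Write $\mu=|p|$ and $A=EA_{\tilde\sigma}(p)$. By symmetry between the machines,
$$A=M(1-EQ_H),\qquad Q_H=E\Big\{\prod_{\tilde\sigma(b)=1}(1-p_b)\,\Big|\,H\Big\}.$$
Machine 1 receives one uniformly chosen member of each batch, independently across batches.

Suppose first that $|\mu-M|>M^{3/4}$. The bound $\theta_1\ge(1-\gamma)/M$ gives $Q_H\le e^{-(1-\gamma)\mu/M}$. By concavity of $u$, (8) and (9),
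$$A\ge(1-\gamma)u(\mu)\ge(1-\gamma)\big(1-e^{-1}+\tfrac15M^{-1/4}\big)\min(\mu,M)\ge\rho U(p).$$

From now on $|\mu-M|\le M^{3/4}$. Since $p$ and $v$ are comparable, $\sum_b|p_b-v_b|=|\mu-\lambda^*|\le2M^{3/4}$. Hence $\sum_{b\notin H}p_b=M/2+O(M^{3/4})$, and the quantity
$$y=\gamma\sum_{b\notin H}\frac{p_b}{M-p_b}$$
satisfies $\gamma/3\le y\le\gamma$ for both choices of $H$. Conditional on step (b), the bandits outside $H$ contribute to $Q_H$ the factor
$$\prod_{b\notin H}(1-p_b\theta_1)=\prod_{b\notin H}\Big(1-\frac{p_b}M\Big)\Big\{1+\frac{\gamma(L_1-\bar L)p_b}{M-p_b}\Big\}\le e^{y(L_1-\bar L)}\prod_{b\notin H}\Big(1-\frac{p_b}M\Big).$$
Put $a_b=1-(1-p_b)e^{yv_b}$. Averaging over step (b), we obtain
$$Q_H\le e^{-y\bar L}\prod_{b\notin H}\Big(1-\frac{p_b}M\Big)\prod_{\text{batches }J}\Big(1-\frac1M\sum_{b\in J}a_b\Big).\tag{11}$$

*The case $p\ge v$.* Here $(1-p_b)e^{yv_b}\le e^{-p_b+yv_b}\le1$, so $0\le a_b\le1$. The last product in (11) is therefore at most $\prod_{b\in H}(1-a_b/M)$. Writing $Q=\prod_b(1-p_b/M)$, we deduce that
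$$Q_H\le Q\exp\sum_{b\in H}\Big\{\frac{(1-p_b)(e^{yv_b}-1)}{M-p_b}-\frac{yv_b}M\Big\}.$$
Use $(1-p_b)/(M-p_b)\le(1-p_b/2)/M$, and $e^x-1\le x+x^2$ for $0\le x\le1$. Each summand is then at most
$$\frac{y^2v_b^2-yp_bv_b/2}M\le-\frac{yp_bv_b}{4M}\le-\frac{\gamma p_bv_b}{12M}.$$
Now $Q\ge h^\mu\ge1/3$, and $1-e^{-x}\ge x/2$ for $0\le x\le1$. Since each bandit lies in $H$ with probability $1/2$, it follows that
$$A\ge M(1-Q)+\frac\gamma{144}\langle p,v\rangle.\tag{12}$$

Note that $Q=Eh^{N_p}$. Apply Lemma 4 with $w=v$, and apply Lemma 3(iii) conditionally on $N_{p-v}$. This gives
$$M(1-Q)\ge ME(1-h^{N'})\ge\rho E\min(N',M)\ge\rho U(p)-\frac{2\langle p,v\rangle}{\sqrt{\lambda^*}}.\tag{13}$$
Since $\gamma\sqrt M\to\infty$, (12) and (13) yield $A\ge\rho U(p)$.

*The case $p\le v$.* Put $t=\lambda^*-\mu$ and $\omega=\min(t,t^2)$. The numbers $v_b-p_b$ lie in $[0,1]$ and sum to $t$, so $\sum_b(v_b-p_b)^2\le\omega$. Using $v_b^2\le2p_bv_b+(v_b-p_b)^2$ and $y-2y^2\ge\gamma/4$, we find
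$$a_b+yv_b\ge p_b+yp_bv_b-y^2v_b^2\ge p_b+\frac\gamma4p_b^2-\gamma^2(v_b-p_b)^2.$$
Apply $1-x\le e^{-x}$ to every factor of the two products in (11). We obtain
$$M(1-Q_H)\ge u\Big(\mu+\frac\gamma4\sum_{b\in H}p_b^2-\gamma^2\omega\Big).$$
Both corrections to $\mu$ are $o(M)$, and $1/3\le u'\le1$ at points $M+o(M)$. Averaging over $H$ gives
$$A\ge u(\mu)+\frac\gamma{24}\langle p,p\rangle-\gamma^2\omega.$$
Lemma 4 with $w=p$ gives $U(p)\le f(\mu)+2\mu^{-1/2}\langle p,p\rangle$. By Lemma 3(ii), therefore,
$$A-\rho U(p)\ge(cM^{-1/2}-\gamma^2)\,\omega+\Big(\frac\gamma{24}-\frac2{\sqrt\mu}\Big)\langle p,p\rangle.\tag{14}$$
Both coefficients are positive for large $M$. □

By (10), Lemma 5 applies at every level. Integrating over $g$ and using (2) and (3), we obtain $ER^{\tilde\sigma}\ge\rho_MR^{OPT}$. Some realization of $\tilde\sigma$ does at least as well. Together with Corollary 1 and Lemma 3(i), this proves Theorem 2.

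*Comment.* Inequality (14) explains why step (c) corrects only a small part of the imbalance. We need $\gamma\gg M^{-1/2}$ to pay for the indivisibility of the bandits. We need $\gamma^2\ll M^{-1/2}$ because a correction designed for $v$ can unbalance the machines at other levels.

The threshold $M_0$ which the proof yields is very large, and we have not tried to optimize it. We conjecture that $c_M=\rho_M$ for every $M$, but below $M_0$ we have proved only Corollary 1. For example, $3/4\le c_2\le\rho_2\approx0.865$.

**4. Machines of differing speeds.** Let the machines have speeds $1=s_1\ge\dots\ge s_M>0$. A bandit $b$ placed on machine $m$ at epoch $t$ is advanced if $\xi_{b,t}\le s_m$. Otherwise it pays nothing and does not move. The $\xi_{b,t}$ are independent uniform variables on $[0,1]$, unknown when the decision at $t$ is made. Lemma 1(i) holds with the same proof.

Let $c(\mathbf s)$ denote the infimum (1) for these machines. Put $S=\sum_ms_m$, and let $k$ be the number of machines of speed $1$. The expected discount factor between successive advances on a busy machine $m$ is
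$$\beta_m=\frac{\beta s_m}{1-\beta+\beta s_m}.$$

THEOREM 3. *For every vector of speeds,*
$$\frac kS(1-e^{-S/k})\le c(\mathbf s)\le\frac kS.$$
*If $k=1$ then $c(\mathbf s)=1/S$. The upper bound is approached, for every fixed $\beta$, by irreducible bandits of a single type.*

PROOF. Fix $g$ and put $\mu=|p(g)|$. We have $t_{b,n}\ge n$, and the expected number of advances at any epoch is at most $S$. Hence $W^\pi(g)\le\min(\mu,S)$. Allocate the bandits independently and uniformly to the $k$ fastest machines. By Lemma 1(ii), the expected contribution of level $g$ is at least
$$k(1-e^{-\mu/k})\ge\frac kS(1-e^{-S/k})\min(\mu,S).$$
Integration gives the general lower bound.

To improve it when $k=1$, condition on the paths of all the chains. At a given epoch let $x\le\infty$ be the total remaining work at level $g$. Let $a$ be the number of these units completed at that epoch, and let $\bar a\le S$ be its mean given the past. For integers $a\ge0$, convexity gives $\beta^{1-a}\ge\beta+(1-\beta)a$. The function $V(x)=S(1-\beta^x)$ therefore satisfies
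$$V(x)-(1-\beta)\bar a-\beta EV(x-a)\ge(1-\beta)\{S-\bar a-S\beta^x(1-\bar a)\}\ge0.$$
The last step uses $\bar a\le S$ if $\bar a\ge1$, and $S\ge1$ otherwise. Iterating and removing the conditioning, we obtain
$$W^\pi(g)\le S\Big[1-\prod_b\{1-p_b(g)\}\Big].$$
By Lemma 1, allocating every bandit to machine 1 earns at least $R^{OPT}/S$.

For the upper bound, take $B\ge M$ bandits with states $0,1,\dots,L$, all starting at $0$. An advance from $0$ leads to $1$ with probability $\eta$, an event which we call a *discovery*, and otherwise leaves the state unchanged. Further advances follow $1\to2\to\dots\to L\to0$. State $L$ pays $1$ and the other states pay nothing.

Under any allocation, a discovery occurs on machine $m$ at a given epoch with probability at most $\eta s_m$. The resulting payment requires $L$ further advances on that machine. Hence
$$\max_\sigma R^\sigma\le\eta\sum_ms_m\beta_m^L.$$
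An unrestricted policy can keep all machines busy until the first discovery, and then move the bandit concerned to machine 1. With $q=1-\prod_m(1-\eta s_m)$, this shows that
$$R^{OPT}\ge(1-\beta)\sum_{t\ge0}(1-q)^tq\,\beta^{t+L}=\beta^L\{\eta S+O(\eta^2)\}.$$
Letting $\eta\to0$ gives $c(\mathbf s)\le S^{-1}\sum_ms_m(\beta_m/\beta)^L$. Since $\beta_m<\beta$ whenever $s_m<1$, the right-hand side tends to $k/S$ as $L\to\infty$. □

*Comment.* For speeds $(1,1-\varepsilon,\dots,1-\varepsilon)$ the guarantee tends to $1/M$ as $\varepsilon\downarrow0$. At $\varepsilon=0$ it is at least $1-h^M>1-1/e$.

**5. Deteriorating bandits on machines of differing speeds.** The collapse in Theorem 3 is caused by delayed rewards. Call a bandit *deteriorating* if no transition increases its reward. Let $d_M$ be the infimum in (1) over all $\beta$, all speeds for $M$ machines and all collections of deteriorating bandits.

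THEOREM 4. *As $M\to\infty$,*
$$d_M=\{1+o(1)\}\frac{\log\log M}{\log M}.$$

PROOF. For deteriorating bandits $G=r$, and Lemma 1(i) holds with equality. Fix $g$ and put
$$C_m=s_1+\dots+s_m,\qquad C_0=0,\qquad\mu_m=\sum_b\big\{1-E\beta_m^{T_b(g)}\big\}.$$
If machine $m$ works without a break from time zero on $T$ units, their contribution to $W^\pi(g)$ is $s_m(1-\beta_m^T)$. For any policy, $W=W^\pi(g)$ therefore satisfies
$$W\le C_M,\qquad W\le C_{m-1}+s_m\mu_m\quad(1\le m\le M).\tag{15}$$
Indeed, the first $m-1$ machines contribute at most $C_{m-1}$. The others can advance $b$ only at epochs with $\xi_{b,t}\le s_m$, and at best they use the first $T_b(g)$ such epochs.

*The lower bound.* Fix $\delta\in(0,1)$, and put $\Lambda=1+\log M$ and $\ell=\log\Lambda$. Since $s_m/C_m\le1/m$, there is a probability distribution $\theta$ on the machines with
$$\theta_1\ge\delta,\qquad\theta_m\ge\frac{(1-\delta)s_m}{\Lambda C_m}\quad(1\le m\le M).$$
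Allocate the bandits independently according to $\theta$, and let each machine serve its bandit of highest current reward. Each machine then does all its work at level $g$ first. The expected contribution of that level is thus at least
$$A=\sum_ms_m(1-e^{-\theta_m\mu_m}).$$

If $W\le\Lambda/(2\ell)$, then (15) with $m=1$ gives, for large $M$,
$$A\ge1-e^{-\delta W}\ge\tfrac12\min(\delta W,1)\ge W\ell/\Lambda.$$

Otherwise put $a=2\ell W/\Lambda>1$ and $I=\{m:a\le C_m\le\delta W\}$. For $m\in I$, (15) gives
$$\theta_m\mu_m\ge x_m\equiv\frac{(1-\delta)^2W}{\Lambda C_m},\qquad x_m\le\frac1{2\ell}.$$
The intervals $[C_{m-1},C_m]$ have length at most $1$, so those with $m\in I$ cover $[a,\delta W-1]$. Hence
$$\sum_{m\in I}\frac{s_m}{C_m}\ge\int_a^{\delta W-1}\frac{dx}{x+1}\ge\log\frac{\delta\Lambda}{4\ell}=\{1-o(1)\}\ell.$$
Since $1-e^{-x_m}\ge(1-1/\ell)x_m$, we have in both cases
$$A\ge\{(1-\delta)^2-o(1)\}\,W\ell/\Lambda,$$
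uniformly in the level, the policy, the bandits and the speeds. Integrate over $g$, let $M\to\infty$ and then let $\delta\to0$.

*The upper bound.* We use geometrically graded classes of machines, as do Alemán Espinosa et al. (2026) for load balancing. Let $K$ be the largest integer such that $2(q^2K)^K\le M$, where $q=\lceil\log K\rceil$. Then $K\sim\log M/\log\log M$. For $1\le j\le K$, class $j$ consists of $n_j=(q^2K)^j$ machines of speed $q^{1-j}$. The remaining machines are given arbitrarily small speeds and may be neglected.

Take $B=\sum_jn_j$ revealing bandits, as in the proof of Theorem 1, with
$$P(Z_b=z_j)=n_j/B,\qquad z_j=q^{j-1}/n_j,\qquad1\le j\le K.$$
These bandits are deteriorating. The bounds (6) hold with the $m$th term of each sum multiplied by $s_m$.

The number of bandits with value $z_j$ is binomial with mean $n_j$. Its minimum with $n_j$ has expectation at least $n_j-\sqrt{n_j}$. Placing these bandits on class $j$ shows that
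$$\liminf_{\beta\to1}R^{OPT}\ge K(1-n_1^{-1/2}).$$

Now suppose that an allocation sends a fraction $y_i$ of the bandits to class $i$, and put $z_{K+1}=0$. On a machine of that class the largest value is at most $z_{i+1}+\sum Z_b1\{Z_b\ge z_i\}$, the sum being over its own bandits. In the limit $\beta\to1$ the class therefore earns at most
$$q^{1-i}\Big(n_iz_{i+1}+y_i\sum_{j\le i}n_jz_j\Big)\le\frac1{qK}+\frac{q\,y_i}{q-1}.$$
The total over all classes is at most $1/q+q/(q-1)=1+o(1)$. Hence $d_M\le\{1+o(1)\}/K$. □

## REFERENCES

ALEMÁN ESPINOSA, D., GARG, N., IBRAHIMPUR, S., OLVER, N. and SWAMY, C. (2026). Stochastic load balancing with machine reservations. arXiv:2607.25183.

BARBOUR, A. D., HOLST, L. and JANSON, S. (1992). *Poisson Approximation*. Oxford Univ. Press.

DUNN, R. T. and GLAZEBROOK, K. D. (2004). Discounted multiarmed bandit problems on a collection of machines with varying speeds. *Math. Oper. Res.* **29** 266–279.

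EPSTEIN, B. and MA, W. (2022). Selection and ordering policies for hiring pipelines via linear programming. arXiv:2210.04059.

FARIAS, V. F. and MADAN, R. (2011). The irrevocable multiarmed bandit problem. *Oper. Res.* **59** 383–399.

GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* 241–266. North-Holland, Amsterdam.

GLAZEBROOK, K. D. and GARBE, R. (1999). Almost optimal policies for stochastic systems which almost satisfy conservation laws. *Ann. Oper. Res.* **92** 19–43.

GLAZEBROOK, K. D. and WILKINSON, D. J. (2000). Index-based policies for discounted multi-armed bandits on parallel machines. *Ann. Appl. Probab.* **10** 877–896.

GUHA, S. and MUNAGALA, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

MEGOW, N. and ZONDERVAN, B. (2026). The power of migration on identical machines is two. arXiv:2611.12034.

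PANDELIS, D. G. and TENEKETZIS, D. (1999). On the optimality of the Gittins index rule for multi-armed bandits with multiple plays. *Math. Methods Oper. Res.* **50** 449–461.

PUROHIT, M., GOLLAPUDI, S. and RAGHAVAN, M. (2019). Hiring under uncertainty. arXiv:1905.02709.

SCULLY, Z. and TERENIN, A. (2025). The Gittins index: a design principle for decision-making under uncertainty. arXiv:2506.10872.

SHMOYS, D. B. and TARDOS, É. (1993). An approximation algorithm for the generalized assignment problem. *Math. Programming* **62** 461–474.

VONDRÁK, J. (2008). Optimal approximation for the submodular welfare problem in the value oracle model. In *Proc. 40th ACM Symposium on Theory of Computing* 67–74.

WEBER, R. R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.

WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.
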